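# THE COST OF AN UNKNOWN CUTOFF IN NONPARAMETRIC EVALUATION OF DIAGNOSTIC TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Youden's index is the largest difference between the distribution functions $F$ and $G$ of a marker in healthy and diseased subjects. Hsieh and Turnbull showed that a smoothed estimator of the index has smaller mean square error than an oracle that evaluates the empirical distributions at the true cutoff. They required Hölder smoothness $\gamma>2$ and densities that cross at a nonzero angle. We study when such a gain is possible. Suppose that $F-G$ falls from its peak at least like a power $\kappa\ge2$ of the distance, and let $N$ be the effective sample size. Over sufficiently large Hölder classes, $N$ times the minimax excess over the oracle is of exact order $-N^{-1/(2\gamma-1)}$ if $\gamma>\kappa$, and $+N^{-1/(2\kappa-1)}$ if $1<\gamma\le\kappa$. For a fixed pair of bounded densities with $\kappa=2$, differentiability at the cutoff alone gives a gain, whereas no estimator gains at every pair of Lipschitz densities. With no condition on the peak, the minimax risk exceeds the oracle's worst risk by a constant factor, even for smooth densities with monotone likelihood ratio.

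**Key words and phrases:** Change point, kernel smoothing, Kolmogorov distance, margin condition, second order minimax risk, van Trees inequality, Youden index.

## 1. Introduction

A continuous marker has distribution function $F$ in a healthy population and $G$ in a diseased one. If readings above $x$ are called positive, sensitivity and specificity add up to $1+D(x)$, where $D=F-G$. The index of Youden (1950) and the optimal cutoff are
$$\eta=\max_xD(x),\qquad \theta=\arg\max_xD(x).$$
We observe independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$. Let $\hat D=F_m-G_n$ be the difference of the empirical distribution functions, and put $N=mn/(m+n)$. Limits are taken as $N\to\infty$, with no condition on $m/n$.

An oracle who knew $\theta$ could use the unbiased estimator $\hat D(\theta)$, whose variance is
$$\sigma^2=\frac{F(\theta)(1-F(\theta))}{m}+\frac{G(\theta)(1-G(\theta))}{n}\le\frac1{4N}.$$
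We measure an estimator $T$ by its excess
$$\mathcal E(T)=N\{E(T-\eta)^2-\sigma^2\}.$$
The measurement scale is chosen so that the cutoff is known to lie in $[-\frac12,\frac12]$. For $\kappa\ge2$, $\gamma>1$ and $L\ge1$ we use two assumptions.

(A1) On $[-1,1]$, $F$ and $G$ have densities $f,g\le L$. Also $|\theta|\le\frac12$, $f(\theta)\ge1/L$, and
$$\eta-D(x)\ge L^{-1}\min(|x-\theta|,1)^\kappa\quad\text{for all }x.$$

(A2) $\|f\|_{(\gamma-1)}\le L$ and $\|g\|_{(\gamma-1)}\le L$.

Here $\|\cdot\|_{(a)}$ is the Hölder norm on $[-1,1]$. If $j$ is the largest integer less than $a$, it is the maximum of the sup norms of the derivatives of orders $0,\dots,j$ and the $(a-j)$-Hölder constant of the $j$th derivative. The inequality in (A1) is a margin condition, in the spirit of Mammen and Tsybakov (1999). Densities that cross at a nonzero angle correspond to $\kappa=2$.

Let $\mathcal P(\gamma,\kappa,L)$ be the class of pairs satisfying (A1) and (A2), and put
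$$R_N=\inf_T\sup_{\mathcal P(\gamma,\kappa,L)}\mathcal E(T),\qquad h_\gamma=N^{-1/(2\gamma-1)},\qquad h_\kappa=N^{-1/(2\kappa-1)}.$$
A pair has monotone likelihood ratio (MLR) if its densities are positive on the same set and $\log(f/g)$ is nonincreasing there.

Hsieh and Turnbull (1992) considered a fixed pair with $f'(\theta)\ne g'(\theta)$. For twice continuously differentiable $F$ and $G$, they gave the order $O(N^{-1/3})$ for the excess of the empirical estimator. Their Theorem 3.3 states that, for $\gamma>2$, a smoothed estimator has negative excess of order $h_\gamma$. Our main result, Theorem 3.2, is that for every sufficiently large $L$,
$$R_N\asymp\begin{cases}-h_\gamma,&\gamma>\kappa,\\ +h_\kappa,&1<\gamma\le\kappa.\end{cases}\tag{1}$$
Thus their gain holds uniformly and extends to tangential crossings when $\gamma>\kappa$. Otherwise every estimator loses to the oracle somewhere in the class, and the empirical estimator has the best possible order of excess.

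Section 2 treats the empirical estimator and the positive lower bounds. It also shows that the loss is of first order when the margin condition is dropped. Section 3 treats smoothed estimators. It shows that, for a fixed pair satisfying (A1) with $\kappa=2$, differentiability of the densities at $\theta$ suffices for a gain, while Lipschitz continuity does not. Proofs are in the Appendix.

There has been much other work on the index. Fluss, Faraggi and Reiser (2005) compared estimators by simulation, and Yuan, Li and Wu (2021) developed inference under density ratio models. Huang (2026) found and corrected the bias of order $n^{-2/3}$ in the empirical risk of a fitted classifier. Second order minimax theory was developed for regular parameters by Levit (1980) and Bickel (1981), and for distribution functions by Golubev and Levit (1996). Hsieh and Turnbull asserted, by reference to Hsieh and Levit (1991), that their own rate is optimal. This is the case $\gamma>\kappa=2$ of (1).

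Lower bounds for nondifferentiable functionals are discussed by Hirano and Porter (2012) and Takatsu and Kuchibhotla (2024). Nondifferentiability alone does not force a loss, however. The larger of two normal means with equal variances can be estimated with risk at most that variance (cf. Blumenthal and Cohen 1968). We know of no earlier result that gives the change of sign in (1) or the first order loss.

## 2. An empirical estimate of η and lower bounds

The empirical estimator is $\hat\eta=\max_x\hat D(x)$. To compare it with all other estimators we need a bound that retains the cost of not knowing the cutoff.

Take a pair $(F_0,G_0)$ and a measurable family of functions $S_v:\mathbb R\to[0,1]$. Define
$$dF_{t,v}\propto e^{tS_v/m}\,dF_0,\qquad dG_{t,v}\propto e^{-tS_v/n}\,dG_0.\tag{2}$$
Relative to $(F_0,G_0)$, the likelihood of the data is $\exp\{t\hat S_v-\Lambda(t,v)\}$, where $\hat S_v=\int S_v\,d\hat D$ and $\Lambda$ is the normalizing term. Write $\mu=E_{t,v}\hat S_v$. The quantities $\mu,\eta,\theta,\sigma^2$ are now functions of $(t,v)$.

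**Lemma 2.1.** Let $t$ and $v$ be independent random variables. Let $t$ have density $q^2$ on a compact interval, where $q$ is Lipschitz, positive inside the interval and zero at its ends. Suppose that each pair (2) has a unique cutoff. Then, for every estimator $T$,
$$E\{(T-\eta)^2-\sigma^2\}\ge E\operatorname{Var}(\hat S_v-\mu+\eta\mid t,\text{data})-4\int q'^2-E\operatorname{Var}_{t,v}\{\hat D(\theta)-\hat S_v\}.\tag{3}$$

Without its first term on the right, (3) is a form of the van Trees inequality (Gill and Levit 1995). That term corresponds to the information lost because $v$ is unobserved, as in Louis (1982). Its limit is evaluated by the next lemma.

**Lemma 2.2.** Let $W$ be a two-sided standard Brownian motion and $J(u)=W(u)-|u|/2$. Let $\nu$ be the random probability measure on $\mathbb R$ with density proportional to $e^{J(u)}$. Then
$$E\operatorname{Var}_\nu(J)=6-4\zeta(3)=1.1917\ldots$$

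Informally, the lemmas combine as follows. Let $S_v$ be a steep step whose position is uncertain on a scale $w$, and put $t=r\sqrt{N/w}$. The likelihood for the position is then close to the change point process $e^J$ of Ibragimov and Has'minskii (1981). In units of $(w/N)Er^{-2}$, the first term in (3) is about $6-4\zeta(3)$ and the third is negligible. A prior that is nearly extremal in Hardy's inequality makes the second about $1$. The bound is therefore positive because $\zeta(3)<5/4$. The Appendix gives the rigorous argument, which leads to two theorems.

**Theorem 2.1.** Let $\kappa\ge2$.

1. Under (A1), $|\mathcal E(\hat\eta)|\le Ch_\kappa$ for all $N\ge1$, where $C$ depends only on $\kappa$ and $L$.
2. If $1<\gamma\le\kappa$ and $L\ge L_0(\gamma,\kappa)$, then $\liminf R_N/h_\kappa>0$. This remains true if the class is restricted to MLR pairs.

**Theorem 2.2.** There is an absolute constant $c>0$ with the following property. For $\gamma>1$ and $\varepsilon>0$, let $\mathcal M$ be the class of MLR pairs on $[-1,1]$ that have a unique cutoff and satisfy $\|f-\frac12\|_{(\gamma-1)}\le\varepsilon$ and $\|g-\frac12\|_{(\gamma-1)}\le\varepsilon$. Then
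$$\liminf_{N\to\infty}\ N\inf_T\sup_{\mathcal M}E(T-\eta)^2\ge\tfrac14+c .$$

**Remark 1.** For an MLR pair, $\eta$ is the Kolmogorov distance between $F$ and $G$. So this distance is asymptotically strictly harder to estimate, in the minimax sense, than $F(x)-G(x)$ at any known point $x$. Our proof gives a very small $c$, and we do not determine the best constant.

**Remark 2.** For $\gamma<\kappa$, the loss in Theorem 2.1 is local. The proof starts from any MLR pair satisfying (10) below, and uses alternatives that converge to it in Hölder norm. For $\kappa=2$, the starting pair may consist of two normal distributions with equal variances.

## 3. Smoothed estimators of η

### 3.1 Estimation uniformly over a class

Let $k$ be a kernel and $K(x)=\int_{-\infty}^xk$. We assume the following.

(B1) $k$ is continuously differentiable, vanishes outside $[-1,1]$ and has integral one. For some integer $j_0\ge2$, $\int u^jk(u)\,du=0$ for $1\le j\le j_0$.

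(B2) $d_0=\int K(1-K)=2\int uk(u)K(u)\,du>0$.

Condition (B2) is the usual condition for variance reduction (Falk 1983; Hsieh and Turnbull 1992). Such kernels exist for every $j_0$. Indeed, let $P$ be the $L^2(0,1)$ projection of $1$ on the odd polynomials of degree at most $j_0$. Put $K_0=(1+P)/2$ on $[-1,1]$, with $K_0=0$ to the left and $K_0=1$ to the right. Then $K_0-1_{[0,\infty)}$ is orthogonal to polynomials of degree at most $j_0$, and $\int K_0(1-K_0)=\frac12(1-\int_0^1P^2)>0$. Now convolve with a narrow smooth kernel having the same vanishing moments, and rescale.

For a bandwidth $h\le\frac12$, define
$$\tilde D(x)=\int k(u)\hat D(x-hu)\,du,\qquad\tilde\eta=\max_{|x|\le1/2}\tilde D(x).$$
An estimator of this form appears in the simulations of Hsieh and Turnbull. Put $\tau=\sqrt{h/N}$ and $B=E\tilde D-D$. Let $b\ge0$ be the least number such that
$$|B(x)|\le b\tau+\tfrac12\{\eta-D(x)\}\quad\text{for }|x|\le\tfrac12.$$
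Finally, put
$$\rho=\tau/h^\kappa=(h_\kappa/h)^{\kappa-1/2},\qquad\omega=\sup_{|x-\theta|\le h}\{|f(x)-f(\theta)|+|g(x)-f(\theta)|\}.$$
The next result holds in finite samples and requires no derivatives of the densities.

**Theorem 3.1.** Assume (A1), (B1) and (B2). If $h_\kappa\le h\le\frac12$ and $b\le1$, then
$$|\mathcal E(\tilde\eta)+d_0f(\theta)h|\le Ch\,\{b+\rho^{1/(\kappa+1)}+\omega\},$$
where $C$ depends only on $\kappa$, $L$ and $k$.

Together with Section 2, this gives the main result.

**Theorem 3.2.** Let $\gamma>1$, $\kappa\ge2$ and $L\ge L_0(\gamma,\kappa)$. There are constants $0<c<C$ such that the following hold for all large $N$.

1. If $\gamma>\kappa$, then $-Ch_\gamma\le R_N\le-ch_\gamma$. The upper bound is attained by $\tilde\eta$ with $j_0\ge\gamma$ and $h=c_0h_\gamma$, for a small constant $c_0>0$.
2. If $\gamma\le\kappa$, then $ch_\kappa\le R_N\le Ch_\kappa$. The upper bound is attained by $\hat\eta$.

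Both statements remain true if the class is restricted to MLR pairs.

### 3.2 Estimation at a fixed pair

Theorem 3.3 of Hsieh and Turnbull concerns one pair at a time, so a minimax bound does not show how far its hypotheses can be relaxed. We now address that question for $\kappa=2$.

**Theorem 3.3.**

1. Let a fixed pair satisfy (A1) with $\kappa=2$. Suppose that $f$ and $g$ are continuous at $\theta$ and that $f-g$ is differentiable at $\theta$. Assume (B1) and (B2), and take $h=c_0N^{-1/3}$. Then, for every $c_0$ above a threshold depending only on $L$ and $k$,
$$\limsup N^{1/3}\mathcal E(\tilde\eta)\le-\tfrac12c_0d_0f(\theta).$$
2. There are absolute constants $L_0$ and $c>0$ with the following property. For any sequence of sample sizes with $N\to\infty$ and any estimators $T_N$, there is a fixed MLR pair in $\mathcal P(2,2,L_0)$ at which
$$\limsup N^{1/3}\mathcal E(T_N)\ge c .$$

In part 1 the gain can be any prescribed multiple of $N^{-1/3}$, although the densities may be discontinuous away from $\theta$. In part 2 the densities are Lipschitz, and the log likelihood ratio has slope bounded away from zero and infinity.

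## Appendix

The constants $c,C$ may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. In lower bounds we assume $0\le T\le1$, since truncation cannot increase the risk.

**Proof of Lemma 2.1.** For fixed $x$ we have $\partial_tD(x)=\operatorname{Cov}_{t,v}(\hat D(x),\hat S_v)$, which is bounded. Hence $\eta$ is Lipschitz in $t$. Since $\eta\ge D(x)$ with equality at $x=\theta$, wherever the derivative exists it is
$$\partial_t\eta=\operatorname{Cov}_{t,v}(\hat D(\theta),\hat S_v).$$

Let $\Psi=\hat S_v-\mu+2q'(t)/q(t)$. This is the derivative in $t$ of the log joint density of $t$ and the data, given $v$. Integration by parts in $t$ and a direct calculation give
$$E(T-\eta)\Psi=E\,\partial_t\eta,\qquad E\Psi^2=E\operatorname{Var}_{t,v}\hat S_v+4\int q'^2 .$$
Now
$$T-\eta-\Psi=(T-2q'/q)-(\hat S_v-\mu+\eta),$$
and the first bracket is a function of $t$ and the data. Therefore
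$$E(T-\eta-\Psi)^2\ge E\operatorname{Var}(\hat S_v-\mu+\eta\mid t,\text{data}).$$
Expand the left side and use
$$2\operatorname{Cov}_{t,v}(\hat D(\theta),\hat S_v)-\operatorname{Var}_{t,v}\hat S_v=\sigma^2-\operatorname{Var}_{t,v}\{\hat D(\theta)-\hat S_v\}.$$
This gives (3). ∎

**Proof of Lemma 2.2.** The identity of Dufresne (1990) states that, for $a>0$, the integral $\int_0^\infty e^{2(W(u)-au)}du$ has the law of $1/(2\Gamma_a)$. Here $\Gamma_a$ is a standard gamma variable of shape $a$. For its use in computing mean free energies, see Comtet, Monthus and Yor (1998). For a different occurrence of $\zeta(3)$ in the change point problem, see Rubin and Song (1995).

For $\beta>0$ let $Q(\beta)=\int_{\mathbb R}e^{\beta J(u)}du$. By Brownian scaling, $Q(\beta)$ has the law of $2\beta^{-2}(\Gamma+\Gamma')/(\Gamma\Gamma')$, where $\Gamma,\Gamma'$ are independent gamma variables of shape $1/\beta$. Thus $\log Q(\beta)$ is square integrable and, with $\psi$ the digamma function,
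$$\Phi(\beta):=E\log Q(\beta)=\log2-2\log\beta+\psi(2/\beta)-2\psi(1/\beta).$$
Since $\psi'(2)=\psi'(1)-1$, $\psi''(1)=-2\zeta(3)$ and $\psi''(2)=2-2\zeta(3)$,
$$\Phi''(1)=2+4\{\psi'(2)-\psi'(1)\}+4\psi''(2)-2\psi''(1)=6-4\zeta(3).$$

Let $\nu_\beta$ have density $e^{\beta J}/Q(\beta)$, so that $(\log Q)''(\beta)=\operatorname{Var}_{\nu_\beta}(J)$. It remains to exchange differentiation and expectation. Let $J^*=\sup J$, which is the maximum of two exponential variables. The derivative in $\beta$ of $\int(J^*-J)^2d\nu_\beta$ is the covariance of $J$ with a decreasing function of $J$, and so is nonpositive. Hence, for $\beta\ge\frac12$,
$$\operatorname{Var}_{\nu_\beta}(J)\le\int(J^*-J)^2d\nu_{1/2}\le16\{1+J^*/4+\log Q(\tfrac14)-\log Q(\tfrac12)\}^2 .$$
The last step is Jensen's inequality for $(1+\log y)^2$, which is concave on $y\ge1$, applied to $y=e^{(J^*-J)/4}$. The bound is integrable. Dominated convergence of the second difference quotients at $\beta=1$ completes the proof. ∎

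The upper bounds need two further lemmas, both under (A1). Let $I(H)=[\theta-H,\theta+H]$ for $H\le1$, and $I(H)=\mathbb R$ for $H>1$. Let $\mathcal G(H)$ be the $\sigma$-field recording which observations lie in $I(H)$, together with their values. Put
$$Z=\hat D(\theta)-\eta,\qquad\xi=\hat D-D-Z,\qquad U(H)=\sup_{I(H)}|\xi|.$$

**Lemma A1.** For $H\ge1/N$ and every $\mathcal G(H)$-measurable variable $V$,
$$\|U(H)\|_4\le C\sqrt{H/N},\qquad|EZV|\le C\sqrt{H/N}\,\|V\|_2 .$$

*Proof.* Both distributions give $I(H)$ probability at most $2LH$. We treat the $X$ sample; the other is identical.

Symmetrize its contribution to $\xi$ on either side of $\theta$. Given the data, the result is $m^{-1}$ times a simple random walk. Its length is at most the number $n_H$ of the $X_i$ in $I(H)$. By Doob's inequality, the fourth moment of the supremum is at most $Cm^{-4}En_H^2\le C(H/m)^2$. This proves the first bound.

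Let $p_H=P(X_i\in I(H))$ and $a_i=1\{X_i\le\theta\}-F(\theta)$. Since $Ea_i=0$ and $|a_i|\le1$, the mean of $a_i$ given $X_i\notin I(H)$ is at most $\min\{1,p_H/(1-p_H)\}$ in absolute value. The variables $E(a_i\mid\mathcal G(H))$ are therefore independent and centred, with variance at most $2p_H$. Hence $\|E(Z\mid\mathcal G(H))\|_2^2\le CH/N$, and the Cauchy–Schwarz inequality gives the second bound. ∎

The next lemma combines Lemma A1 with the usual decomposition into shells (cf. Kim and Pollard 1990).

**Lemma A2.** Let $1/N\le h\le1$, $\tau=\sqrt{h/N}$, $\rho=\tau/h^\kappa$ and $H_j=2^jh$. Let $\Xi$ be a process on an interval containing $\theta$, with $\Xi(\theta)=0$. Let $M$ be its supremum and $M_j$ its supremum within $I(H_j)$. Suppose that, for all $j\ge0$, $M_j$ is $\mathcal G(2H_j)$-measurable and
$$\Xi\le V_j-\tfrac12(\eta-D)\ \text{ on }I(H_j),\qquad\|V_j\|_4\le C2^{j/2}\tau .$$
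Then $\|M-M_0\|_2\le C\rho\tau$ and $|EZ(M-M_0)|\le C\rho\tau^2$.

*Proof.* We have $M_j=M$ once $H_j>1$. For $H_{j-1}\le1$, (A1) and $M_{j-1}\ge0$ give
$$0\le M_j-M_{j-1}\le\Big(V_j-\frac{H_{j-1}^\kappa}{2L}\Big)_+\le\frac{2LV_j^2}{H_{j-1}^\kappa}.$$
Thus $\|M_j-M_{j-1}\|_2\le C2^{j(1-\kappa)}\rho\tau$. By Lemma A1,
$$|EZ(M_j-M_{j-1})|\le C2^{j(3/2-\kappa)}\rho\tau^2.$$
Both series converge because $\kappa\ge2$. ∎

All the positive lower bounds come from one construction. Fix an infinitely differentiable function $S$ with $S=1$ on $(-\infty,-1]$, $S=0$ on $[1,\infty)$, and $S'<0$ between. Let $r$ have density $q_0^2$, where
$$q_0(r)\propto r^{1/2}\sin(\tfrac15\log r),\qquad1\le r\le r_1:=e^{5\pi}.$$
Since $q_0''=-(\frac14+\frac1{25})q_0/r^2$, integration by parts gives
$$4\int q_0'^2=1.16\,Er^{-2}.\tag{4}$$

Put $\alpha=N/m$, $s=t/N$ and $\ell_0=\log(f_0/g_0)$. For $t>0$, the pair (2) has log likelihood ratio
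$$\ell=\ell_0+s(S_v-p),\qquad sp=\log\int e^{\alpha sS_v}dF_0-\log\int e^{-(1-\alpha)sS_v}dG_0,\tag{5}$$
and $0\le p\le1$. In particular, MLR is preserved when $S_v$ is nonincreasing.

**Lemma A3.** There are absolute constants $A\ge1$ and $c_*>0$, and for each $L_1\ge1$ a positive $\delta\le1/(8L_1A)$, with the following property.

Let $(F_0,G_0)$ be an MLR pair whose densities are continuous on $[-1,1]$, with values there in $[1/L_1,L_1]$. Let $|x_0|\le\frac14$, $w\le\delta$ and $Nw\ge1/\delta$. Suppose that
$$|f_0(x)-f_0(x_0)|\le\delta,\qquad|\ell_0(x)|\le\delta(Nw)^{-1/2}\qquad\text{for }|x-x_0|\le2L_1Aw.\tag{6}$$
Put
$$\tau=\sqrt{w/N},\qquad x_v=x_0+\frac{wv}{f_0(x_0)},\qquad S_v(x)=S\Big(\frac{x-x_v}{\delta w}\Big).$$
Then each pair (2) with $t=r/\tau$, $1\le r\le r_1$ and $|v|\le A$ has a unique cutoff, and $|\theta-x_v|\le\delta w$. Every estimator has $\mathcal E(T)\ge c_*w$ at one of these pairs.

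*Proof. Step 1: choice of $A$.* Let $v_0$ be uniform on $[-A,A]$, with $r,v_0,W$ independent. Let $\nu^A$ be $\nu$ conditioned on the interval $[-r^2(A+v_0),\,r^2(A-v_0)]$. Hold $v_0/A$ fixed and let $A\to\infty$. Then $\operatorname{Var}_{\nu^A}(J)\to\operatorname{Var}_\nu(J)$ almost surely. By Fatou's lemma and Lemma 2.2, we can fix $A$ so that
$$E\{r^{-2}\operatorname{Var}_{\nu^A}(J(u)+au)\}\ge1.18\,Er^{-2}\tag{7}$$
holds for $a=0$. The left side is convex in $a$. It is also even in $a$, by the reflection $(u,v_0)\mapsto(-u,-v_0)$. So (7) holds for all real $a$. Set $c_*=0.01\,Er^{-2}$.

If the lemma were false for some $L_1$, there would be a sequence of counterexamples with $\delta\to0$. We work along this sequence. Passing to a subsequence, we may assume that $\alpha F_0(x_0)+(1-\alpha)G_0(x_0)\to p_0$. The density bounds give $0<p_0<1$.

*Step 2: the cutoff.* We have $s=r(Nw)^{-1/2}\to0$ and $sw=r\tau$. By (5), $p\to p_0$ uniformly in $r$ and $v$. On the window in (6), $|\ell_0|\le\delta s$. Hence, eventually, $\ell$ is positive at $x_v-\delta w$ and negative at $x_v+\delta w$. It is strictly decreasing between these points and nonincreasing everywhere. This proves the assertion about $\theta$.

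Uniformly on the window, the densities of the pair (2) satisfy
$$f,g=f_0(x_0)\{1+o(1)\},\qquad f-g=f_0(x_0)s\{S_v-p_0+o(1)\}.\tag{8}$$
The function $1_{(-\infty,\theta]}-S_v$ is bounded by one and vanishes outside an interval of length $2\delta w$. Therefore, uniformly in $r$ and $v$,
$$\operatorname{Var}_{t,v}\{\hat D(\theta)-\hat S_v\}=o(\tau^2),\qquad\eta-\mu=o(\tau).\tag{9}$$

*Step 3: the posterior variance.* Fix true values $(r,v_0)$ and write $d=v-v_0$. We use the standard limit theorem for the uniform empirical process $\mathbb U_m$ (cf. van der Vaart 1998, Theorem 19.28). If $w\to0$, $mw\to\infty$ and $y$ stays in a compact subset of $(0,1)$, then $w^{-1/2}\{\mathbb U_m(y+wd)-\mathbb U_m(y)\}$ converges weakly to $W(d)$, in the uniform norm on compact sets.

Apply this to both samples, using (8). Their contributions have variance weights $\alpha$ and $1-\alpha$, so
$$\tau^{-1}\{(\hat D-D)(x_v)-(\hat D-D)(x_{v_0})\}\Rightarrow W(d).$$
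Put $\Delta_v=(\hat S_v-\hat S_{v_0})/\tau$. Since $\hat S_v=-\int\hat D(x_v+\delta wy)S'(y)\,dy$ and $\delta\to0$, it follows that $\Delta_v-E\Delta_v\Rightarrow W(d)$ in $C[-A,A]$.

By (8), $E\Delta_v$ converges uniformly to $-rp_0d$ for $d\ge0$, and to $-r(1-p_0)|d|$ for $d\le0$. That is,
$$E\Delta_v\to-r|d|/2+ard,\qquad a=\tfrac12-p_0 .$$

The log likelihood ratio of $v$ to $v_0$, at the same $t$, equals
$$r(\Delta_v-E\Delta_v)-\log E\exp\{r(\Delta_v-E\Delta_v)\}.$$
The exponent is a sum of independent centred terms, each bounded by $2s\to0$. Their total variance tends uniformly to $r^2|d|$. Taylor expansion shows that the logarithm tends uniformly to $r^2|d|/2$.

Put $u=r^2d$ and use Brownian scaling. The log likelihood ratio and $\Delta_v$ then converge jointly, as processes, to $J(u)$ and $r^{-1}\{J(u)+au\}$. Under the uniform prior on $[-A,A]$, the posterior variance of $\Delta_v$ is a continuous functional of these two processes. By (9), adding $(\eta-\mu)/\tau$ to $\Delta_v$ does not change its limit.

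Apply Fatou's lemma, first for fixed $(r,v_0)$ and then over $(r,v_0)$. With (7), this gives
$$\liminf\tau^{-2}E\operatorname{Var}(\hat S_v-\mu+\eta\mid t,\text{data})\ge1.18\,Er^{-2}.$$

*Step 4: conclusion.* By (4), the prior of $t=r/\tau$ has $4\int q'^2=1.16\,\tau^2Er^{-2}$. Lemma 2.1 and (9) now show that the prior mean of $\mathcal E(T)/w$ has lower limit at least $2c_*$. This is a contradiction. ∎

**Proof of Theorem 2.1.** For part 1, apply Lemma A2 with $h=h_\kappa$, $\Xi=\hat D-\hat D(\theta)$ and $V_j=U(H_j)$. Here $\rho=1$ and $0\le M_0\le U(h)$. Lemmas A1 and A2 give $\|M\|_2\le C\tau$ and $|EZM|\le C\tau^2$. Since $\hat\eta-\eta=Z+M$ and $EZ^2=\sigma^2$, we obtain $|\mathcal E(\hat\eta)|\le CN\tau^2=Ch_\kappa$.

For part 2, take any MLR pair whose densities are positive on $[-1,1]$ and which satisfies, for $x,y\in[-1,1]$,
$$\|f_0\|_{(\gamma-1)}+\|g_0\|_{(\gamma-1)}<\infty,\quad|\ell_0(x)|\le C|x|^{\kappa-1},\quad|\ell_0(x)-\ell_0(y)|\ge c|x-y|^{\kappa-1}.\tag{10}$$
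Since $\gamma\le\kappa$, one example is
$$f_0(x)\propto\exp\{-\tfrac12\operatorname{sgn}(x)|x|^{\kappa-1}\},\qquad g_0(x)=f_0(-x),\qquad|x|\le1.\tag{11}$$

Choose $L_1$ for this pair, and let $\delta$ be given by Lemma A3. Take $x_0=0$ and $w=c_1h_\kappa$. Then $(Nw)^{1/2}w^{\kappa-1}=c_1^{\kappa-1/2}$. So the hypotheses of Lemma A3 hold for a small fixed $c_1$ and all large $N$. It remains to show that the pairs it supplies lie in the class.

Their densities are bounded above and below on $[-1,1]$, and $\theta\to0$. Both $\ell_0$ and $S_v$ are nonincreasing, and $\ell(\theta)=0$. Hence
$$|\ell(x)|\ge|\ell_0(x)-\ell_0(\theta)|\ge c|x-\theta|^{\kappa-1}.$$
Integrating $f-g$ gives $\eta-D(x)\ge c|x-\theta|^\kappa$ on $[-1,1]$. Since $D$ is monotone on each side of $\theta$, (A1) follows for large $L$. Finally,
$$\|sS_v\|_{(\gamma-1)}\le Cs(\delta w)^{1-\gamma}\le Ch_\kappa^{\kappa-\gamma}.$$
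This is bounded, which gives (A2) for large $L$. It tends to zero when $\gamma<\kappa$, which justifies Remark 2. ∎

**Proof of Theorem 2.2.** Apply Lemma A3 with $f_0=g_0=\frac12$ on $[-1,1]$, $L_1=2$ and $x_0=0$. Use the fixed width $w=\min\{\delta,c_*/(8A^2)\}$.

Since $s\to0$ while $\delta w$ is fixed, the resulting pairs lie in $\mathcal M$ for large $N$. They have $|\theta|\le4Aw$, so $F(\theta)$ and $G(\theta)$ are within $2Aw+o(1)$ of $\frac12$. Thus $N\sigma^2\ge\frac14-4A^2w^2-o(1)$, uniformly. For every $T$, one of these pairs therefore has
$$NE(T-\eta)^2\ge\tfrac14-4A^2w^2+c_*w-o(1)\ge\tfrac14+\tfrac12c_*w-o(1).\qquad∎$$

**Proof of Theorem 3.1.** Let $K_X=K((\theta-X_1)/h)$. Since $\int uk(u)\,du=0$,
$$EK_X=F(\theta)+O(h\omega),\qquad EK_X(1-K_X)=d_0f(\theta)h+O(h\omega).$$
Now $\operatorname{Var}K_X=(EK_X)(1-EK_X)-E\{K_X(1-K_X)\}$, and the same calculation applies to $Y_1$. Hence
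$$E(\tilde D(\theta)-\eta)^2=\sigma^2-d_0f(\theta)\tau^2+O\{(\omega+b^2)\tau^2\}.\tag{12}$$

Put $\tilde\xi(x)=\int k(u)\xi(x-hu)\,du$. On $I(H_j)$ we have $|\tilde\xi|+h|\tilde\xi'|\le CU(2H_j)$. Let $\Xi=\tilde D-\tilde D(\theta)$ on $[-\frac12,\frac12]$. Within $I(H_j)$ this process is $\mathcal G(2H_j)$-measurable, and
$$\begin{aligned}\Xi(x)&=D(x)-\eta+B(x)-B(\theta)+\tilde\xi(x)-\tilde\xi(\theta)\\&\le-\tfrac12\{\eta-D(x)\}+2b\tau+CU(2H_j)\min\{1,|x-\theta|/h\}.\end{aligned}$$
So Lemma A2 applies with $V_j=2b\tau+CU(2H_j)$.

To bound $M_0$, put $y=\rho^{1/(\kappa+1)}\le1$. Treating $|x-\theta|\le yh$ and $yh<|x-\theta|\le h$ separately gives
$$0\le M_0\le2b\tau+CyU(2h)+CU(2h)^2/(yh)^\kappa .$$
Thus $\|M_0\|_2\le C\tau(b+y+\rho y^{-\kappa})\le C\tau(b+y)$. Since $\rho\le y$, Lemmas A1 and A2 yield
$$\|M\|_2\le C(b+y)\tau,\qquad|EZM|\le C(b+y)\tau^2 .$$

Finally, $\tilde\eta=\tilde D(\theta)+M$ and $\tilde D(\theta)-\eta=Z+B(\theta)+\tilde\xi(\theta)$, where $\|B(\theta)+\tilde\xi(\theta)\|_2\le C\tau$. So $E(\tilde\eta-\eta)^2$ differs from (12) by at most $C(b+y)\tau^2$. Multiplying by $N$ completes the proof. ∎

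**Proof of Theorem 3.2.** Part 2 is Theorem 2.1, so let $\gamma>\kappa$.

For the upper bound, take $h=c_0h_\gamma$. Taylor's theorem and (B1) give $|B|\le Ch^\gamma=Cc_0^{\gamma-1/2}\tau$ on $[-\frac12,\frac12]$. Hence $b\le Cc_0^{\gamma-1/2}$. Also $\rho\to0$, and $\omega\le2Lh$ because $f(\theta)=g(\theta)$. Since $f(\theta)\ge1/L$, Theorem 3.1 gives $\mathcal E(\tilde\eta)\le-d_0h/(2L)$ throughout the class, for small $c_0$ and large $N$.

For the lower bound, start from (11) with $\kappa$ replaced by $2$, so that $\ell_0(x)=-x$. Put $h=h_\gamma$ and $\tau=\sqrt{h/N}$. In (2) use the single function $S_v(x)=S(x/h)$, and let $t=r/\tau$, where $r$ has density $q_0^2$.

Then $s=rh^{\gamma-1}$, so $\|sS_v\|_{(\gamma-1)}\le C$. By (5), $\ell'\le-1$ and $|\theta|\le s\le h$ for large $N$. These are MLR pairs satisfying (A2). They satisfy (A1) with exponent $2$, and hence with exponent $\kappa$.

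The first term on the right of (3) is nonnegative, and the other two are $O(\tau^2)$. Thus $R_N\ge-Ch_\gamma$. ∎

**Proof of Theorem 3.3.** *Part 1.* Continuity at $\theta$ gives $f(\theta)=g(\theta)$ and $\omega\to0$. Differentiability shows that $D(x)$ is a quadratic polynomial plus $o((x-\theta)^2)$, and the kernel reproduces quadratics. So, for each $\varepsilon\in(0,1/(2L))$, there is a neighbourhood of $\theta$ on which, for all small $h$,
$$|B(x)|\le\varepsilon\{(x-\theta)^2+h^2\}\le\tfrac12\{\eta-D(x)\}+\varepsilon h^2 .$$
On the rest of $[-\frac12,\frac12]$, $|B|\le Ch\le\frac12(\eta-D)$ for small $h$. Hence, eventually, $b\le\varepsilon h^2/\tau=\varepsilon c_0^{3/2}$. This shows that $b\to0$.

Since $\rho=c_0^{-3/2}$, Theorem 3.1 gives, for $c_0\ge1$,
$$\limsup N^{1/3}\mathcal E(\tilde\eta)\le-c_0d_0f(\theta)+C\sqrt{c_0}.$$
As $f(\theta)\ge1/L$, part 1 follows.

*Part 2.* We use Baire's theorem. Take $\delta$ from Lemma A3 with $L_1=4$, and set
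$$c_1=\Big(\frac{\delta}{8A}\Big)^{2/3},\qquad w=c_1N^{-1/3},\qquad a_1=\frac12+\frac{r_1\sup|S'|}{\delta c_1^{3/2}}.$$
Consider pairs on $[-1,1]$ with Lipschitz log densities, for which the two slopes $-(\log f)'$ and $(\log g)'$ lie in $[\frac12,a_1]$ almost everywhere. They form a complete metric space under the uniform distance between log densities. Let $\mathcal K$ be the open ball of radius $1/10$ about the pair (11) with $\kappa=2$. It is a Baire space.

Pairs in $\mathcal K$ have densities in $[\frac14,4]$, $\ell'\le-1$ and $|\theta|\le\frac15$. So they are MLR pairs in $\mathcal P(2,2,L_0)$, for an absolute $L_0$. Also $\theta$ is continuous on $\mathcal K$. Hence $\mathcal E(T_N)$ is continuous on $\mathcal K$ for fixed sample sizes, and the sets
$$O_i=\{(F,G)\in\mathcal K:\ \mathcal E(T_N)>c_*w/2\text{ for some }N\ge i\text{ in the sequence}\}$$
are open. It suffices to show that they are dense.

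Call a pair in $\mathcal K$ *regular* if both slopes equal $\frac12$ near its cutoff. We first show that regular pairs are dense. Given a pair in $\mathcal K$, reset both slopes to $\frac12$ on $[y-\varepsilon,y+\varepsilon]$ and renormalize. This moves the pair by at most $C\varepsilon$. The new log likelihood ratio, evaluated at $y$, is continuous in $y$ and within $C\varepsilon$ of $\ell(y)$. It therefore vanishes for some $y$ within $C\varepsilon$ of $\theta$. For small $\varepsilon$, this choice of $y$ gives a regular pair.

Now apply Lemma A3 to a regular pair, with $x_0$ equal to its cutoff. For large $N$, the window in (6) lies where both slopes are $\frac12$. There $|\ell_0|\le8Aw=\delta(Nw)^{-1/2}$, so the hypotheses hold for large $N$.

The construction (2) changes the slopes only inside the window. It increases each by at most
$$\frac{s\sup|S'|}{\delta w}\le a_1-\tfrac12 .$$
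It moves the log densities by at most $s\to0$. So the pairs supplied by Lemma A3 eventually lie in $\mathcal K$, and they converge to the regular pair. For each large $N$, one of them has $\mathcal E(T_N)\ge c_*w$. Thus every $O_i$ is dense.

By Baire's theorem, $\bigcap_iO_i$ is nonempty. Any of its members satisfies part 2 with $c=c_*c_1/2$. ∎

## References

Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

Blumenthal, S. and Cohen, A. (1968). Estimation of the larger translation parameter. *Ann. Math. Statist.* **39**, 502–516.

Comtet, A., Monthus, C. and Yor, M. (1998). Exponential functionals of Brownian motion and disordered systems. *J. Appl. Probab.* **35**, 255–271.

Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 39–79.

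Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statist. Neerlandica* **37**, 73–83.

Fluss, R., Faraggi, D. and Reiser, B. (2005). Estimation of the Youden index and its associated cutoff point. *Biometrical J.* **47**, 458–472.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Golubev, G.K. and Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* **5**, 1–31.

Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769–1790.

Hsieh, F. and Levit, B. (1991). On the optimal rates of improvement of the sample median. Technical Report 684, Department of Mathematics, University of Utrecht.

Hsieh, F. and Turnbull, B.W. (1992). Nonparametric methods for evaluating diagnostic tests. Technical Report 1024, School of Operations Research and Industrial Engineering, Cornell University.

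Huang, Y. (2026). Cross-audit projection for model risk prediction. arXiv:2607.02328.

Ibragimov, I.A. and Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Levit, B.Y. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25**, 552–568.

Louis, T.A. (1982). Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B* **44**, 226–233.

Mammen, E. and Tsybakov, A.B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27**, 1808–1829.

Rubin, H. and Song, K.-S. (1995). Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise. *Ann. Statist.* **23**, 732–739.

Takatsu, K. and Kuchibhotla, A.K. (2024). Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

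van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Youden, W.J. (1950). Index for rating diagnostic tests. *Cancer* **3**, 32–35.

Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference of the Youden index and the optimal cutoff point under density ratio models. *Canad. J. Statist.* **49**; arXiv:2005.04362.
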